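\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eacc}{\varepsilon_{\mathsf{acc}}}
\newcommand{\DPnP}{\textsf{\upshape DPnP}}
\newcommand{\PCS}{\textsf{\upshape PCS}}
\newcommand{\DDS}{\textsf{\upshape DDS}}

\title{An Elementary Proof of Consistency for Diffusion Plug-and-Play,\\
with a Corrected Robustness Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion plug-and-play method (\DPnP) of Xu and Chi reconstructs an image by
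alternating a sampler for the likelihood with a sampler for a diffusion prior. Their
main theorem says that, with exact samplers and slow annealing, the output converges
in distribution to the posterior. Its proof relies on the ergodic theory of Harris
chains.

We prove this theorem, with convergence in total variation, from one elementary
estimate: subtract a constant from the transition density and apply the
Cauchy--Schwarz inequality. No Markov chain convergence theorem is quoted. We also
show that the companion non-asymptotic theorem of Xu and Chi is false as stated,
because the chain need not have a spectral gap. The same estimate repairs it. Their
bound holds under their assumptions if the rate parameter may depend on the target
accuracy, and it holds as stated, with an explicit rate, for priors of bounded support.
\end{abstract}

\noindent\textbf{Keywords:} posterior sampling, plug-and-play, split Gibbs sampler,
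Doeblin's argument

\tableofcontents

\section{Introduction}

Many imaging systems record an unknown image $x^\star\in\RR^d$ only through
measurements
\[
  y=\mathcal A(x^\star)+\xi,
\]
where the forward model $\mathcal A$ may be nonlinear and $\xi$ is noise. When $y$ does
not determine $x^\star$, one can combine the log-likelihood $\cL(\cdot\,;y)$ with a prior
density $p^\star$ and sample the posterior
$p^\star(x\,|\,y)\propto p^\star(x)\,\ee^{\cL(x;y)}$.

\paragraph{Diffusion plug-and-play and its guarantees.}
\citet{xu} proposed \DPnP{} for priors given by score-based diffusion models, and stated
two guarantees. Theorem~1, their main result, is asymptotic consistency. Its proof
passes to an auxiliary chain and applies \citet[Corollary~1]{tierney}, which rests on
the theory of Harris recurrence. Theorem~2 is an error bound for inexact samplers,
argued through the spectral theory of compact operators and Jentzsch's theorem. What
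both arguments use about the chain is that it is reversible and has a positive
transition density. This suggests the question:
\begin{center}
\emph{Can the guarantees of \DPnP{} be obtained by a direct computation with its
transition density?}
\end{center}

\subsection{Our contribution}

We give such a computation (Lemma~\ref{lem:key}) and determine what it yields for each
guarantee.
\begin{itemize}
\item \emph{A short proof of consistency.} We prove the main theorem of \citet{xu} under
its original assumption on the model, for any initialization and in total variation
(Theorem~\ref{thm:asymp}). The whole proof is formula \eqref{eq:kappa} together with
Appendices~\ref{app:asymp} and~\ref{app:key}. It uses only basic integration theory and
the inequalities of Jensen and Cauchy--Schwarz.

\item \emph{A counterexample to the non-asymptotic theorem.} Theorem~2 of \citet{xu}
cannot be proved as stated. It fails for one-bit sensing with a Cauchy prior, even with
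exact samplers (Proposition~\ref{prop:counter}).

\item \emph{A corrected robustness guarantee.} Their inequality becomes true, with no
further assumption, when the rate parameter is chosen after the target accuracy. The
original order of quantifiers is valid if the prior has bounded support, or if the
transition operator is compact, as their proof presumes (Theorem~\ref{thm:robust}).
\end{itemize}

\subsection{Related works}

\paragraph{Split Gibbs samplers.}
With exact samplers, \DPnP{} is the split Gibbs sampler of \citet{vono}. The stationary
law and the reversibility expressed by \eqref{eq:kappa} appear in \citet{bouman}, who
assume ergodicity, and in \citet{xu}. The recent consistency theorem of \citet{zhang} for
a related sampler again goes through irreducibility and aperiodicity. We retain two
ideas from \citet{xu}: treating the annealing schedule block by block, and adding up
sampler errors by the triangle inequality.

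\paragraph{Direct proofs of Markov chain convergence.}
Convergence of a chain with a positive transition density and a stationary law is
classical \citep{doob}. Two self-contained proofs are closest to ours, and either could
replace the appeal to \citet{tierney}. \citet{tsvetkov} show that even iterates form a
Cauchy sequence in $L^2$, prove that invariant functions are constant, and then pass to
$L^1$. \citet{forre}, who covers more general kernels, proves an overlap bound for laws
dominated by a multiple of the target. He applies it to the renormalized positive and
negative parts of a difference of laws, and concludes by contradiction. Neither argument
gives a rate, so neither gives a quantitative robustness bound.

Like Forr\'e, we start from the argument of \citet{doeblin}, use a bound on the density
that the chain preserves, and finish by truncation. The steps in between are replaced
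by the single inequality \eqref{eq:onestep}, which is also quantitative.

\paragraph{Mixing without a spectral gap.}
Bounds consisting of a geometric term and a small remainder are familiar from
$s$-conductance \citep{lovasz} and from weak Poincar\'e inequalities
\citep{rockner,andrieu}. \citet{obera,oberb} obtains mixing bounds from Dobrushin
contraction on a set of high probability, with applications that include the proximal
sampler. Lemma~\ref{lem:key} belongs to this family. What we offer is its short
derivation and its use for \DPnP.

\paragraph{Heavy-tailed targets.}
\citet{he} proved that the Gaussian proximal sampler, which is \DPnP{} with a constant
likelihood, converges no faster than polynomially on certain heavy-tailed targets. Our
counterexample uses the same obstruction: a chain with light-tailed steps is slow to
fill heavy tails.

\subsection{Paper organization and notation}

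Section~\ref{sec:chain} describes the chain and the key estimate,
Section~\ref{sec:analysis} states the guarantees, and Section~\ref{sec:discussion}
discusses their limits. Appendix~\ref{app:proofs} contains the proofs.
Appendix~\ref{app:exact} checks that the idealized subroutines of \citet{xu} are exact.

\paragraph{Notation.}
We write $p_X$ for the law of $X$ and $\phi_\eta$ for the density of
$\mathcal N(0,\eta^2I_d)$, and we identify a density with its measure. As in \citet{xu},
$\TV(\mu,\nu)=\int|\dd\mu-\dd\nu|$. Also
$\chi^2(\mu\,\|\,\nu)=\int(\dd\mu/\dd\nu-1)^2\,\dd\nu$, which is infinite if
$\mu\not\ll\nu$. A Markov kernel $P$ sends a law $\mu$ to $\mu P$. Moving the absolute
value inside the integral gives $\TV(\mu P,\nu P)\le\TV(\mu,\nu)$.

\section{Diffusion plug-and-play as a Markov chain}\label{sec:chain}

\subsection{The algorithm and its transition density}

Let $p^\star$ be any probability density on $\RR^d$, and let
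$\cL(\cdot\,;y):\RR^d\to\RR$ be measurable. We adopt the assumption of \citet{xu}.

\begin{assumption}\label{ass}
The function $\cL(\cdot\,;y)$ is bounded above and almost everywhere differentiable.
\end{assumption}

Put $g=q_0=\ee^{\cL(\cdot\,;y)}$. For $\eta>0$, the functions $p_\eta=p^\star*\phi_\eta$
and $q_\eta=g*\phi_\eta$ are positive, bounded and continuous. For $\eta\ge0$ define
\[
  \pi_\eta=p^\star q_\eta/Z_\eta,\qquad Z_\eta=\int p^\star q_\eta\in(0,\infty).
\]
Thus $\pi_0$ is the posterior $p^\star(\cdot\,|\,y)$.

\paragraph{The two samplers.}
Iteration $k$ of \DPnP{} has a parameter $\eta=\eta_k>0$. The proximal consistency
sampler (\PCS) maps $\hat x_k$ to $\hat x_{k+1/2}$, and the denoising diffusion sampler
(\DDS) maps $\hat x_{k+1/2}$ to $\hat x_{k+1}$. They are \emph{exact} if their transition
densities are
\begin{equation}\label{eq:exact}
  P_{\PCS}(x,z)=\frac{g(z)\,\phi_\eta(z-x)}{q_\eta(x)},\qquad
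  P_{\DDS}(z,x')=\frac{p^\star(x')\,\phi_\eta(z-x')}{p_\eta(z)}.
\end{equation}

\paragraph{One iteration.}
Multiplying these densities and integrating over $z$ gives the transition density of an
exact iteration:
\begin{equation}\label{eq:kappa}
  P_\eta(x,x')=\kappa_\eta(x,x')\,\pi_\eta(x'),\qquad
  \kappa_\eta(x,x')=\frac{Z_\eta}{q_\eta(x)q_\eta(x')}
  \int\frac{g(z)\,\phi_\eta(z-x)\,\phi_\eta(z-x')}{p_\eta(z)}\,\dd z.
\end{equation}
The function $\kappa_\eta$ is symmetric and strictly positive, even where $p^\star$
vanishes.

\subsection{Key ingredient: subtracting a constant from the kernel}

An integral operator acts on mean-zero functions in the same way after a constant $c$
is subtracted from its kernel. If the kernel is at least $c$ everywhere, this gives
Doeblin's contraction by the factor $1-c$. We subtract $c$ in any case, and pay for the
set on which the difference is negative.

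\begin{lemma}[Doeblin's bound with a remainder]\label{lem:key}
Let $P(x,\dd x')=\kappa(x,x')\pi(\dd x')$ be a Markov kernel, where $\pi$ is a probability
measure and $\kappa$ is measurable, symmetric and $(0,\infty]$-valued. Write
$\|\cdot\|_r$ for the norm of $L^r(\pi)$, and set
\[
  Th(x')=\int\kappa(x,x')h(x)\,\pi(\dd x),\qquad
  \beta(c)=(\pi\otimes\pi)\{\kappa<c\}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every $h\in L^2(\pi)$ of mean zero, every $c\in(0,1)$ and every $n\ge0$,
\[
  \|T^nh\|_1\le\Big((1-c)^n+2\sqrt{\beta(c)}\Big)\|h\|_2 .
\]
\item We have $\|T^nh\|_1\to0$ for every $h\in L^1(\pi)$ of mean zero, and
$\TV(\mu P^n,\pi)\to0$ for every initial law $\mu$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:key}. By \eqref{eq:kappa} the lemma applies to
$P_\eta$. We write $T_\eta$ and $\beta_\eta$ for the corresponding objects.

\section{Theoretical analysis}\label{sec:analysis}

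\subsection{Asymptotic consistency}

Theorem~1 of \citet{xu} is set in an idealized limit of the two subroutines. As they
explain after its statement, what this setting provides is that both samplers are exact,
and we state the hypothesis in that form (see also Appendix~\ref{app:exact}).

\begin{theorem}[Asymptotic consistency]\label{thm:asymp}
Suppose that Assumption~\ref{ass} holds and both samplers are exact. Fix any law for
$\hat x_0$ and any positive numbers $\eps_l\to0$. For integers $0=k_0<k_1<\cdots$, put
$n_l=k_l-k_{l-1}$ and run \DPnP{} with $\eta_k=\eps_l$ for $k_{l-1}\le k<k_l$. Then
\begin{equation}\label{eq:main}
  \lim_{l\to\infty}\ \lim_{\min_j n_j\to\infty}
  \TV\big(p_{\hat x_{k_l}},\,p^\star(\cdot\,|\,y)\big)=0 .
\end{equation}
Moreover, $\TV(p_{\hat x_{k_l}},p^\star(\cdot\,|\,y))\to0$ along any single schedule in
which each $n_l$ is large enough given $n_1,\dots,n_{l-1}$.
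\end{theorem}

Convergence in total variation implies convergence in distribution, so \eqref{eq:main}
contains the original theorem. The limits are taken in the same order as in
\citet[Appendix~C.1]{xu}.

\paragraph{Slow annealing is needed.}
For a single schedule, $n_l\to\infty$ alone would not suffice. If
$p^\star=\mathcal N(0,1)$ and $\cL$ is constant, the variance $v_k$ of $\hat x_k$
satisfies $v_{k+1}-1=(v_k-1)/(1+\eta_k^2)^2$. With $\eps_l=2^{-l}$ and $n_l=l$ we have
$\sum_k\eta_k^2<\infty$, so $v_k\not\to1$ unless $v_0=1$.

\subsection{Non-asymptotic error analysis}

Now let $\eta_k\equiv\eta>0$ and allow inexact samplers. We say that \PCS{} has error
$\eps_{\PCS}$ if, at every call, the law of its output is within $\eps_{\PCS}$ in total
variation of the law that the exact sampler would produce from the same random input.
We define $\eps_{\DDS}$ in the same way.

Theorem~2 of \citet{xu} asserts that under Assumption~\ref{ass} there is
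$\lambda=\lambda(p^\star,\cL,\eta)\in(0,1)$ for which \eqref{eq:robust} below holds, up to
constant factors, for every $\eacc$, with $K\asymp\log(1/\eacc)/(1-\lambda)$. We prove
the following version.

\begin{theorem}[Non-asymptotic robustness]\label{thm:robust}
Suppose that Assumption~\ref{ass} holds, and let $\eacc\in(0,1)$. With
$K=1+\lfloor\log(1/\eacc)/(1-\lambda)\rfloor$, we have
\begin{equation}\label{eq:robust}
  \TV(p_{\hat x_K},\pi_\eta)\le
  5\,\eacc\sqrt{\chi^2(p_{\hat x_1}\,\|\,\pi_\eta)}
  +\frac{\eps_{\DDS}+\eps_{\PCS}}{1-\lambda}\,\log\frac1{\eacc}
\end{equation}
for each of the following choices of $\lambda\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Any prior.)} Take any $\lambda$ with $\beta_\eta(1-\lambda)\le\eacc^2$. Such
a $\lambda=\lambda(p^\star,\cL,\eta,\eacc)$ always exists.
\item \emph{(Bounded support.)} If $p^\star$ vanishes outside a compact convex set $S$ of
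diameter $D$, take
\[
  1-\lambda=\ee^{-D^2/(4\eta^2)}\Big(\frac{\min_Sq_\eta}{\max_Sq_\eta}\Big)^2 .
\]
\item \emph{(Compact operator.)} If $T_\eta$ is compact on $L^2(\pi_\eta)$, then its norm
$\theta$ on mean-zero functions is less than $1$. Take $\lambda=\max\{\theta,1/2\}$.
\end{enumerate}
\end{theorem}

In (ii) and (iii), $\lambda$ does not depend on $\eacc$, so the original assertion holds
in full. Case (ii) covers every prior density on images with pixel values in $[-1,1]$.
In (i), the dependence on $\eacc$ cannot be removed.

\begin{proposition}[Failure of a uniform rate]\label{prop:counter}
Let $d=1$, let $p^\star$ be the standard Cauchy density, and let
$\cL(x;y)=-\log(1+\ee^{-x})$. Fix $\eta>0$, use exact samplers, and let $\hat x_0$ be any
nondegenerate Gaussian. Then $\chi^2(p_{\hat x_1}\,\|\,\pi_\eta)<\infty$, and
\[
  \TV(p_{\hat x_K},\pi_\eta)\ge\frac1{5K^2}\qquad\text{for all sufficiently large }K.
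\]
\end{proposition}

This is the dithered one-bit likelihood of \citet[Section~5.1]{xu}, with dithering level
$1$ and observation $y=1$, and it satisfies Assumption~\ref{ass}. Fix any $\lambda$, take
$K\asymp\log(1/\eacc)/(1-\lambda)$, and let $\eacc\to0$. The left side of
\eqref{eq:robust} is at least of order $\log^{-2}(1/\eacc)$, while the right side is
$O(\eacc)$. The original assertion therefore fails, even if its implied constants
depend on the model.

\paragraph{The gap in the original argument.}
Lemma~10 of \citet{xu} states that every reversible Markov kernel defines a compact
operator, and their statement of Jentzsch's theorem omits its compactness hypothesis.
By Theorem~\ref{thm:robust}(iii), the operator in Proposition~\ref{prop:counter} is not
compact. Their consistency theorem does not use these statements.

\section{Discussion}\label{sec:discussion}

Consistency and robustness of \DPnP{} both follow from one estimate on the kernel
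$\kappa_\eta$. Two matters lie beyond this argument.
\begin{itemize}
\item \emph{Efficient mixing.} The iteration count in Theorem~\ref{thm:robust}(ii) is
exponential in $D^2/\eta^2$. It is explicit, but it does not explain the small number of
iterations used in practice.
\item \emph{Errors of the subroutines.} Like \citet{xu}, we take $\eps_{\PCS}$ and
$\eps_{\DDS}$ as given. We do not analyze time discretization or score estimation.
\end{itemize}

\appendix

\section{Proof of main theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:asymp}}\label{app:asymp}

\begin{proof}
\emph{Step 1: lengthening the blocks.}
Let $\mu_l$ be the law of $\hat x_{k_l}$, so that $\mu_l=\mu_{l-1}P_{\eps_l}^{n_l}$. Put
$\nu_0=\mu_0$, and $\nu_l=\pi_{\eps_l}$ for $l\ge1$. Since Markov kernels do not increase
$\TV$,
\[
  \TV(\mu_l,\nu_l)\le\TV(\mu_{l-1},\nu_{l-1})
  +\TV\big(\nu_{l-1}P_{\eps_l}^{n_l},\,\nu_l\big).
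\]
The law $\nu_{l-1}$ does not depend on the block lengths, so the last term tends to $0$
as $n_l\to\infty$ by Lemma~\ref{lem:key}(ii). By induction, for each fixed $l$ we have
$\TV(\mu_l,\pi_{\eps_l})\to0$ as $\min_jn_j\to\infty$.

\emph{Step 2: removing the smoothing.}
The function $g$ is bounded and almost everywhere continuous. As $\eta\to0$, dominated
convergence gives $q_\eta(x)=\int g(x+\eta w)\phi_1(w)\,\dd w\to g(x)$ for almost every
$x$. Since $q_\eta\le\sup g$, it also gives $\int p^\star|q_\eta-g|\to0$. Hence
$Z_\eta\to Z_0>0$ and $\TV(\pi_\eta,\pi_0)\to0$. With Step~1 this proves \eqref{eq:main}.

For the last assertion, fix $n_1,\dots,n_{l-1}$. Lemma~\ref{lem:key}(ii), applied to
$\mu_{l-1}$, gives $\TV(\mu_l,\pi_{\eps_l})\le1/l$ for all large $n_l$. Now use Step~2.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
By symmetry, $\kappa$ integrates to $1$ against $\pi$ in either variable. So $T1=1$ and
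$T$ preserves means. Jensen's inequality gives $|Th|^r\le T(|h|^r)$, and hence
$\|Th\|_r\le\|h\|_r$, for $r=1,2$.

\emph{Proof of (i).}
As $h$ has mean zero, replacing $\kappa$ by $\kappa-c$ does not change $Th$. Since
$|\kappa-c|\le\kappa-c+2c\,\mathbf 1_{\{\kappa<c\}}$,
\begin{equation}\label{eq:onestep}
\begin{aligned}
  \|Th\|_1
  &\le\iint\big(\kappa-c+2c\,\mathbf 1_{\{\kappa<c\}}\big)\,|h(x)|\,
      \pi(\dd x)\,\pi(\dd x')\\
  &\le(1-c)\|h\|_1+2c\sqrt{\beta(c)}\,\|h\|_2,
\end{aligned}
\end{equation}
where the last term comes from the Cauchy--Schwarz inequality in $L^2(\pi\otimes\pi)$.
Apply \eqref{eq:onestep} to $h,Th,\dots,T^{n-1}h$, which have mean zero and $L^2$ norm at
most $\|h\|_2$. Since $c\sum_{j\ge0}(1-c)^j=1$ and $\|h\|_1\le\|h\|_2$, we obtain (i).

\emph{Proof of (ii).}
Since $\kappa>0$, we have $\beta(c)\to0$ as $c\to0$. Letting $n\to\infty$ and then
$c\to0$ in (i) shows that $\|T^nh\|_1\to0$ for mean-zero $h\in L^2(\pi)$. These functions
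are dense among the mean-zero functions in $L^1(\pi)$ (truncate and recenter). As $T$
does not increase $\|\cdot\|_1$, the limit holds for all of the latter. Finally, $\mu P$
has density $f=\int\kappa(x,\cdot)\,\mu(\dd x)$ with respect to $\pi$, so
$\TV(\mu P^{n+1},\pi)=\|T^n(f-1)\|_1\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
We may assume that $\chi^2(p_{\hat x_1}\,\|\,\pi_\eta)$ is finite. It then equals
$\|h\|_2^2$ for the mean-zero function $h=\dd p_{\hat x_1}/\dd\pi_\eta-1$. Since Markov
kernels do not increase $\TV$, each iteration satisfies
$\TV(p_{\hat x_{k+1}},p_{\hat x_k}P_\eta)\le\eps_{\DDS}+\eps_{\PCS}$, and these errors add.
With $n=K-1$ this gives
\[
  \TV(p_{\hat x_K},\pi_\eta)\le\|T_\eta^nh\|_1+n(\eps_{\DDS}+\eps_{\PCS}).
\]
The choice of $K$ ensures $n\le\log(1/\eacc)/(1-\lambda)$ and
$\lambda^n\le\ee^{-(1-\lambda)n}\le3\eacc$. It therefore suffices to show that
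\begin{equation}\label{eq:goal}
  \|T_\eta^nh\|_1\le(\lambda^n+2\eacc)\|h\|_2 .
\end{equation}

\emph{Proof of (i).}
Lemma~\ref{lem:key}(i) with $c=1-\lambda$ gives \eqref{eq:goal}. A suitable $\lambda$
exists because $\beta_\eta(c)\to0$ as $c\to0$.

\emph{Proof of (ii).}
Write $a_x=P_{\PCS}(x,\cdot)$ and $m=g\,p_\eta/Z_\eta$. By Fubini's theorem, $m$ is a
probability density. For $\bar x=(x+x')/2$ we have
$\sqrt{\phi_\eta(z-x)\phi_\eta(z-x')}=\ee^{-\|x-x'\|^2/(8\eta^2)}\phi_\eta(z-\bar x)$.
Thus \eqref{eq:kappa} and the Cauchy--Schwarz inequality yield
\[
  \kappa_\eta(x,x')=\int\frac{a_xa_{x'}}{m}
  \ge\Big(\int\sqrt{a_xa_{x'}}\Big)^2
  =\ee^{-\|x-x'\|^2/(4\eta^2)}\,\frac{q_\eta(\bar x)^2}{q_\eta(x)q_\eta(x')} .
\]
On $S\times S$ the right side is at least $1-\lambda$. Hence $\beta_\eta(1-\lambda)=0$,
and case (i) applies for every $\eacc$.

\emph{Proof of (iii).}
On mean-zero functions $T_\eta$ is compact and self-adjoint, so it has an eigenfunction
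$h_0\ne0$ whose eigenvalue has modulus $\theta$. By Lemma~\ref{lem:key}(ii),
$\theta^j\|h_0\|_1=\|T_\eta^jh_0\|_1\to0$, which forces $\theta<1$. Then
$\|T_\eta^nh\|_1\le\|T_\eta^nh\|_2\le\lambda^n\|h\|_2$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Both $\cL$ and $\log p^\star$ are $1$-Lipschitz.

\emph{Step 1: the target has a heavy tail.}
The function $g(x)=1/(1+\ee^{-x})$ is increasing and satisfies $g(x)+g(-x)=1$. Therefore
$q_\eta(x)\ge q_\eta(0)=1/2$ for $x\ge0$. Since $Z_\eta\le1$,
\[
  \pi_\eta\big((t,\infty)\big)\ge\frac12\int_t^\infty p^\star\ge\frac1{8t},
  \qquad t\ge1 .
\]
The Lipschitz bound also gives $q_\eta(x)\ge\ee^{-|x|}/2$ for all $x$, so
$\pi_\eta(x)\ge p^\star(x)\ee^{-|x|}/2$. Hence the Gaussian law $p_{\hat x_0}$ has finite
$\chi^2$-divergence from $\pi_\eta$. So does $p_{\hat x_1}$, because $T_\eta$ does not
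increase the $L^2(\pi_\eta)$ norm.

\emph{Step 2: the chain takes light-tailed steps.}
Given its input $w$, either sampler adds an increment $u$ with density proportional to
$\ee^{V(w+u)-V(w)}\phi_\eta(u)$, where $V$ is $\cL$ or $\log p^\star$. Thus
\[
  \EE\big[\ee^{|u|}\,\big|\,w\big]\le
  C:=\frac{\int\ee^{2|u|}\phi_\eta(u)\,\dd u}{\int\ee^{-|u|}\phi_\eta(u)\,\dd u}<\infty .
\]
Conditioning successively on the $2K$ half-steps and using Markov's inequality,
\[
  \mathbb P(\hat x_K>K^2)\le C^{2K}\ee^{-K^2}\,\EE\,\ee^{|\hat x_0|}=o(K^{-2}).
\]
Comparing the two laws on $(K^2,\infty)$ gives
$\TV(p_{\hat x_K},\pi_\eta)\ge\frac1{4K^2}-o(K^{-2})$.
\end{proof}

\section{Exactness of the idealized samplers}\label{app:exact}

In the idealized setting of \citet{xu}, \PCS{} runs for infinitely many steps and \DDS{}
runs in continuous time with the true scores. We check that these samplers have the
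laws \eqref{eq:exact}. The two arguments for \DDS{} are standard, and
Appendix~\ref{app:proofs} uses nothing from this appendix.

\paragraph{The sampler \PCS.}
This is a Metropolis--Hastings chain started at $x$, with target
$\rho=P_{\PCS}(x,\cdot)>0$ and a Gaussian proposal density $Q>0$. (Set $\nabla\cL=0$ where
it is undefined.) Its kernel is $r(z)\delta_z(\dd z')+a(z,z')\rho(\dd z')$, where
\[
  a(z,z')=\min\Big\{\frac{Q(z,z')}{\rho(z')},\frac{Q(z',z)}{\rho(z)}\Big\}>0,
  \qquad r(z)=1-\int a(z,z')\,\rho(\dd z')<1 .
\]
Inequality \eqref{eq:onestep} holds with the symmetric function $a$ in place of $\kappa$:
rejection adds $\int r|h|\,\dd\rho$, and the integral of $a|h|$ decreases by the same
amount. The proof of Lemma~\ref{lem:key} then gives convergence from every absolutely
continuous law. After $j$ steps the law is $r(x)^j\delta_x$ plus an absolutely continuous
part. The limiting distance to $\rho$ is thus at most $2r(x)^j$ for every $j$, and so it is
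zero, whatever the stepsize.

\paragraph{The stochastic version of \DDS.}
With input $z$, this solves
$\dd Y_s=\nabla\log p_{\sqrt{\eta^2-s}}(Y_s)\,\dd s+\dd B_s$ for $0\le s<\eta^2$, starting
from $Y_0=z$, where $B$ is a Brownian motion. The drift is smooth, so the solution is
unique in law. By the semigroup property of Gaussian convolution,
$p_{\sqrt{\eta^2-s}}(z+B_s)/p_\eta(z)$ is a positive martingale of mean one. By
Girsanov's theorem, $z+B$ solves the equation under the measure with this density
process. Hence $Y_s$ has density
$\phi_{\sqrt s}(\cdot-z)\,p_{\sqrt{\eta^2-s}}/p_\eta(z)$, which tends to
$P_{\DDS}(z,\cdot)$ in $L^1$ as $s\uparrow\eta^2$.

\paragraph{The deterministic version of \DDS.}
Let $\rho_\tau$ be the density of $\ee^{-\tau}(X-z)+\sqrt{1-\ee^{-2\tau}}\,W$, where
$X\sim P_{\DDS}(z,\cdot)$ and $W\sim\phi_1$ are independent. It satisfies
$\partial_\tau\rho_\tau+\nabla\cdot(\rho_\tau v_\tau)=0$ with
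$v_\tau(u)=-u-\nabla\log\rho_\tau(u)$. The sampler starts from $\phi_1$ at a time
$\tau_\infty$, follows $v$ backward to time $0$, and adds $z$.

We use the following fact \citep[Proposition~8.1.8]{ags}. On a compact time interval, a
weakly continuous probability solution of the continuity equation is transported by
the flow of $v$, provided that $v$ is locally bounded and locally Lipschitz in space,
uniformly in time, and $\iint\|v_\tau\|\,\dd\rho_\tau\,\dd\tau<\infty$. These conditions
hold on $[\delta,\tau_\infty]$ for $\delta>0$, in either time direction, because $v$ is
smooth there, $\EE\|X\|<\infty$, and
$\int\|\nabla\rho_\tau\|\le\sqrt{d/(1-\ee^{-2\tau})}$. The law at time $\delta$ is
therefore within $\TV(\phi_1,\rho_{\tau_\infty})$ of $\rho_\delta$. Finally,
$\rho_{\tau_\infty}\to\phi_1$ and $\rho_\delta\to\rho_0$ in $L^1$ as $\tau_\infty\to\infty$
and $\delta\to0$. After adding $z$, the limiting law is $P_{\DDS}(z,\cdot)$.

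\end{document}
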